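\documentclass[10pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\snet}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\products}{\mathcal{P}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\title{Choosing Products on a Single Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simon and Apt proved that it is NP-complete to decide whether a social
network game has a pure Nash equilibrium, and likewise a non-trivial
one. We give a simpler proof. It reduces PARTITION to a network that
consists of one directed triangle and some source nodes, and it replaces
the inspection of joint strategies by the fact that three is odd.

Our network has three non-source nodes. This number cannot be lowered,
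since with at most two such nodes the game has the finite improvement
property. One extra edge extends the reduction to determined equilibria
and to obligatory product selection. With one triangle per clause of a
formula, the same argument gives NP-completeness for fixed weights and
at most two neighbours per node.
\end{abstract}

\section{Introduction}

\subsection{Background}

In the threshold model of Apt and Markakis \cite{AM11} the agents of a
social network choose among competing products under the influence of
their neighbours. Simon and Apt \cite{SA12,SA15} turned this model into
a strategic game, in which an agent gains from agreeing with his
neighbours, pays a threshold for adopting a product, and may abstain.
Their main theorem states that the existence of a pure Nash equilibrium,
or of one in which somebody adopts a product, is an NP-complete problem.

\subsection{Motivation}

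The proof in \cite{SA12,SA15} has three components. The first is a
triangle that has no equilibrium, which is verified by listing eight
joint strategies. The second is a network for the PARTITION problem with
two test nodes, each checking that one side of the partition has at most
half of the total weight. The third is a composition, in which each test
node controls its own copy of the triangle.

Our aim is to show that a single triangle does all this work. The reason
is that a partition is unbalanced exactly when \emph{one of} its sides
exceeds half of the weight, and a player takes the maximum over his
products anyway. So a node of the triangle that is offered both sides
performs the whole test himself. The test nodes, the second triangle and
the composition then disappear, and a parity argument takes the place of
the list. The only external fact used in this proof is the NP-hardness
of PARTITION.

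\subsection{Related work}

The closest work is \cite{SA12}, and we keep two of its ideas. One is a
triangle with overlapping product sets whose edges outweigh those of the
sources. The other, which goes back to \cite{AM11}, is to let the
sources choose the sides of a partition. The journal version \cite{SA15}
retains the original proof, and the proof for obligatory product
selection in \cite{AS13} also uses two test nodes and two triangles.

For the closely related coordination games on directed graphs, Apt,
Simon and Wojtczak \cite{ASW16,ASW19} reduce from 3-SAT. They use a
gadget for each clause, a list of eight joint strategies, and an
existence theorem for acyclic graphs.

The parity argument is the classical reason why a directed cycle of odd
length has no kernel. Chv\'atal \cite{Chv73} used it, with a triangle for
each clause, to show that the existence of a kernel is NP-complete, and
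it also appears in the public goods games of \cite{PP21}. Our
Theorem~\ref{thm:sat} follows the pattern of \cite{Chv73} and
\cite{ASW16}. Theorem~\ref{thm:fip} uses a weighted potential in the
sense of \cite{MS96}. The contribution of this paper is the reduction to
one triangle, which we have not found in the literature.

\section{Preliminaries}

The definitions in this section are those of \cite{SA12}.

\subsection{Strategic games}

In a finite strategic game each player $i$ has a finite set of
strategies and a payoff function $p_i$, defined on the \bfe{joint
strategies} $s$, which assign a strategy $s_j$ to every player $j$. A
strategy of $i$ is a \bfe{best response} if it maximizes $p_i$ when the
other strategies are kept fixed. If every $s_i$ is a best response, then
$s$ is a (pure) \bfe{Nash equilibrium}.

A \bfe{move} is a change of strategy by one player that strictly raises
his payoff. The game has the \bfe{finite improvement property} (FIP) if
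there is no infinite sequence of successive moves. Such a game has a
Nash equilibrium.

\subsection{Social networks}

A \bfe{network} $\snet$ consists of a finite directed graph with edge
weights $w_{ji} \in [0,1]$, a finite set $\products$ of \bfe{products},
a non-empty set $P(i) \subseteq \products$ for each node $i$, and a
\bfe{threshold} $\theta(i,t) \in (0,1]$ for each $t \in P(i)$. The set
of \bfe{neighbours} of $i$ is $N(i) := \{j \mid j \to i\}$, and it is
required that $\sum_{j \in N(i)} w_{ji} \leq 1$. A node without
neighbours is a \bfe{source}. In decision problems all numbers are
rationals written in binary.

\subsection{Social network games}

The players of the game $\game(\snet)$ are the nodes. Node $i$ chooses
either a product from $P(i)$ or the strategy $t_0$, which stands for
abstaining and always pays $0$. A source receives a constant $c_0 > 0$
for any of its products. Any other node $i$ that chooses a product $t$
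receives
\[
p_i(s) = \sum_{j \in N(i),\; s_j = t} w_{ji} \; - \; \theta(i,t).
\]
So the best responses of a source are exactly its products. A Nash
equilibrium is \bfe{non-trivial} if some node chooses a product, and
\bfe{determined} if all nodes do.

\section{Nash equilibria: general case}
\label{sec:general}

The first sentence of the following result is Theorem~1 of \cite{SA12}.
The second is a by-product of the new proof.

\begin{theorem} \label{thm:np}
It is NP-complete to decide, given a network $\snet$, whether
$\game(\snet)$ has a Nash equilibrium, and also whether it has a
non-trivial one. This holds even for networks with four products whose
graph is a directed triangle together with sources that have one
outgoing edge each.
\end{theorem}

We first describe the network used in the reduction and compute its
payoffs.

\begin{example} \label{exa:triangle}
Let $a_1, \ldots, a_n$ be positive rationals with sum $0.2$. Take the
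disjoint sets of products
\[
T_1 := \{t_1, t_1'\}, \qquad T_2 := \{t_2\}, \qquad T_3 := \{t_3\},
\]
with the indices read cyclically. The network, shown in
Figure~\ref{fig:triangle}, is defined as follows.
\begin{itemize}
\item There is a triangle $x_1 \to x_2 \to x_3 \to x_1$ with edges of
  weight $0.3$, and $P(x_i) := T_i \cup T_{i-1}$.
\item Each $x_i$ has incoming edges of total weight $0.2$ from sources
  with the product set $T_i$. For $x_1$ these are $n$ sources
  $1, \ldots, n$, with the weights $a_1, \ldots, a_n$. The nodes $x_2$
  and $x_3$ have one source each.
\item All thresholds equal $0.1$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth, font=\small]
\node (x1) at (0,1.7) {$x_1$};
\node (x2) at (1.5,0) {$x_2$};
\node (x3) at (-1.5,0) {$x_3$};
\node at (1.15,1.7) {$\{t_1,t_1',t_3\}$};
\node at (1.5,-0.45) {$\{t_1,t_1',t_2\}$};
\node at (-1.5,-0.45) {$\{t_2,t_3\}$};
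\node (u1) at (-1.3,3.1) {$\{t_1,t_1'\}$};
\node at (0,3.1) {$\cdots$};
\node (un) at (1.3,3.1) {$\{t_1,t_1'\}$};
\node (y2) at (3.6,0) {$\{t_2\}$};
\node (y3) at (-3.6,0) {$\{t_3\}$};
\draw[->] (x1) -- node[right] {$0.3$} (x2);
\draw[->] (x2) -- node[above] {$0.3$} (x3);
\draw[->] (x3) -- node[left] {$0.3$} (x1);
\draw[->] (u1) -- node[left] {$a_1$} (x1);
\draw[->] (un) -- node[right] {$a_n$} (x1);
\draw[->] (y2) -- node[above] {$0.2$} (x2);
\draw[->] (y3) -- node[above] {$0.2$} (x3);
\end{tikzpicture}
\caption{The whole reduction. Sources are drawn as their product sets.}
\label{fig:triangle}
\end{figure}

The node $x_{i-1}$ has no product in $T_i$, and the sources of $x_i$
have none in $T_{i-1}$. Hence the payoffs of $x_i$ are as follows.
\begin{itemize}
\item[(A)] A product $t \in T_i$ pays $\sigma(t) - 0.1 \leq 0.1$, where
  $\sigma(t)$ is the total weight of the edges to $x_i$ from the sources
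  that choose $t$.
\item[(B)] A product $t \in T_{i-1}$ pays $0.2$ if $x_{i-1}$ chooses
  $t$, and $-0.1$ otherwise. \hfill$\Box$
\end{itemize}
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Both problems are in NP: guess a joint strategy and compare the payoff
of each node with its at most $|\products|$ alternatives.

The NP-complete problem PARTITION \cite{Kar72} asks whether given
positive numbers $a_1, \ldots, a_n$ can be split into two parts with
equal sums. Scale the numbers so that their sum is $0.2$ and build the
network of Example~\ref{exa:triangle}. This takes polynomial time.

\emph{Suppose that a split exists.} Let the sources in one part choose
$t_1$, those in the other part $t_1'$, and the remaining two sources
their only products. Let $(x_1,x_2,x_3)$ choose $(t_0,t_2,t_2)$. By (A)
and (B), no product pays $x_1$ more than $0$; the node $x_2$ gets $0.1$
and its other products pay $-0.1$; and $x_3$ gets the maximum $0.2$. So
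this is a non-trivial Nash equilibrium.

\emph{Suppose that no split exists}, and assume that there is a Nash
equilibrium. In it every source chooses a product. So $\sigma(t_1)$ and
$\sigma(t_1')$ are distinct numbers with sum $0.2$, and one of them
exceeds $0.1$. Also $\sigma(t_2) = \sigma(t_3) = 0.2$. Thus by (A)
\begin{equation} \label{eq:pos}
\text{each $x_i$ has a product in $T_i$ with a positive payoff.}
\end{equation}
Say that $x_i$ \bfe{leads} if it chooses a product from $T_i$. If
$x_{i-1}$ leads, then by (A) and (B) the only best response of $x_i$ is
to copy it, so $x_i$ does not lead. If $x_{i-1}$ does not lead, then by
(B) no strategy outside $T_i$ pays $x_i$ more than $0$, so by
\eqref{eq:pos} $x_i$ leads. Leaders and non-leaders therefore alternate
around a cycle of length three, which is impossible.
\end{proof}

\section{Nash equilibria: special cases}

Two further results follow by small changes to the network. The first
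was originally obtained by two separate reductions, in
\cite[Theorem~3]{SA15} and \cite[Theorem~6]{AS13}.

\begin{theorem} \label{thm:det}
It is NP-complete to decide whether $\game(\snet)$ has a determined Nash
equilibrium, and also whether the game obtained by deleting the strategy
$t_0$ has a Nash equilibrium. This holds even for networks with three
non-source nodes.
\end{theorem}

\begin{proof}
Membership in NP is shown as before. Add to the network of
Example~\ref{exa:triangle} an edge of weight $0.1$ from the source
$\{t_3\}$ to $x_1$. Once this source chooses $t_3$, the only change is
that $t_3$ pays $x_1$ the amount $0.3$ if $x_3$ leads and $0$ otherwise.
If no split exists, the alternation argument applies as it stands, with
or without $t_0$, so there is no Nash equilibrium. If a split exists,
let the sources choose as before and let $(x_1,x_2,x_3)$ choose
$(t_3,t_2,t_2)$. Every strategy of $x_1$ pays $0$, and the payoffs of
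$x_2$ and $x_3$ are as before. This is a Nash equilibrium in which
nobody uses $t_0$.
\end{proof}

The second result shows that hardness does not depend on numbers with
long binary expansions, provided that more triangles and products are
allowed.

\begin{theorem} \label{thm:sat}
Both problems of Theorem~\ref{thm:np} are NP-complete for networks in
which each node has at most two neighbours and at most two products,
each weight is $0.2$ or $0.3$, and each threshold is $0.1$.
\end{theorem}

\begin{proof}
We reduce from 3-SAT with three distinct variables in every clause,
which is NP-complete \cite{GJ79}. The products are the literals. Each
variable $v$ is a source with the product set $\{v, \neg v\}$, and we
regard the literal it chooses as true. Each clause
$\ell_1 \vee \ell_2 \vee \ell_3$ gets its own triangle as in
Example~\ref{exa:triangle}. Here $T_i$ consists of the negation of
$\ell_i$, and the only source of $x_i$ is the variable of $\ell_i$, with
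the weight $0.2$. The three variables are distinct, so (A) and (B) hold.

In a Nash equilibrium the sources define a truth assignment. If it
falsified a clause, then the triangle of that clause would satisfy
\eqref{eq:pos}, which we showed to be impossible.

Conversely, let the sources choose a satisfying assignment. Consider a
clause in which, by symmetry, $\ell_1$ is true. By (A), leading is never
a best response of $x_1$. Start with $x_1$ at $t_0$, and let $x_2$,
$x_3$ and $x_1$ take best responses in this order. After the last step
$x_1$ still does not lead, so by (A) and (B) this step changes no payoff
of $x_2$ or $x_3$. All three nodes now hold best responses. As the
triangles do not influence each other, we obtain a non-trivial Nash
equilibrium.
\end{proof}

\section{The FIP}

It remains to ask whether a reduction could use fewer than three
non-source nodes. It cannot, because a Nash equilibrium would then always
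exist. The following result extends the theorem on two-player games in
\cite[Section~5]{SA12}.

\begin{theorem} \label{thm:fip}
If $\snet$ has at most two non-source nodes, then $\game(\snet)$ has the
FIP.
\end{theorem}

\begin{proof}
A source moves at most once, so we may fix the strategies of the
sources. A single player cannot move forever, so assume that there are
two other nodes, $1$ and $2$. Let $\delta$ be $1$ if
$s_1 = s_2 \neq t_0$ and $0$ otherwise, and give a missing edge the
weight $0$. Then for some functions $b_1$ and $b_2$
\[
p_1 = b_1(s_1) + w_{21}\,\delta, \qquad p_2 = b_2(s_2) + w_{12}\,\delta .
\]
If $w_{21} = 0$, then $p_1$ depends only on $s_1$. So node $1$ moves
finitely often, and then so does node $2$. The case $w_{12} = 0$ is
symmetric. Otherwise every move strictly increases
$b_1(s_1)/w_{21} + b_2(s_2)/w_{12} + \delta$, which takes finitely many
values.
\end{proof}

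\section{Concluding remarks}

We reproved the main theorem of \cite{SA12} from the same NP-complete
problem, with a smaller network and a shorter verification. The table
compares the two reductions on an instance with $n$ numbers.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{SA12,SA15} & Section~\ref{sec:general} \\
\hline
Nodes & $n+12$ & $n+5$ \\
Edges & $2n+12$ & $n+5$ \\
Non-source nodes & $8$ & $3$ (the minimum) \\
Triangles & $2$ & $1$ \\
Separate test nodes & $2$ & none \\
Absence of equilibria & eight cases & parity \\
\hline
\end{tabular}
\end{center}

Both reductions use four products, while with two products a Nash
equilibrium always exists \cite[Theorem~4]{SA15}. We have not determined
whether the problem stays NP-hard when the network has only three
products and only three non-source nodes.

\end{document}
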